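# Estimation for Dynamic Panel Probit Models with Unrestricted Initial Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random effects estimators of the dynamic probit model require a model for the first observation. The estimator of Gao, Bergsma and Yao for large individual effects depends on this model entirely: in a stationary panel it converges to zero whatever the dynamic parameter is. We show that with four periods the first observation need not be modelled. Three combinations of runs patterns have expectations that are free of the initial state. For normal effects they identify all the parameters globally and give a root-$n$ consistent estimator, which is efficient under mild conditions. The same estimator remains consistent and asymptotically normal when the effects are large and their distribution is unknown. Three periods are not enough in either case. An extension to covariates is also given.

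## 1 Introduction

A panel survey seldom begins at the same time as the process it records. Suppose that binary outcomes $d_{i1},\dots,d_{iT}$ are observed for a random sample of $n$ individuals, and that

$$d_{it}=I(\tau_i+\gamma d_{i,t-1}+\mathbf x_{it}'\boldsymbol\beta+\epsilon_{it}>0),\qquad 2\le t\le T. \tag{1}$$

Here $\tau_i$ is an individual effect, $\mathbf x_{it}$ is a vector of $k$ covariates, and $\gamma$ measures state dependence. The errors $\epsilon_{i2},\dots,\epsilon_{iT}$ are independent $N(0,1)$ variables, independent of $\tau_i$, $d_{i1}$ and the covariates. The first observation reflects an unknown history, so that the *initial condition*

$$p(\tau)=P\{d_{i1}=1\mid\tau_i=\tau\}$$

is an unknown function.

Gao, Bergsma and Yao (2014) observed that when the $\tau_i$ are large, their density is nearly flat over the range in which individuals change state. For $\boldsymbol\beta=0$ and $T=2$ this led them to the estimator

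$$\hat\gamma_G=G^{-1}(n_{10}/n_{01}),\qquad G(\gamma)=e^{-\gamma^2/4}-\sqrt\pi\,\gamma\,\Phi(-\gamma/\sqrt2), \tag{2}$$

where $n_{10}$ and $n_{01}$ count the patterns 10 and 01. No shape is assumed for the density of $\tau_i$, but it is assumed that $p=\Phi$. If the process is stationary instead, the two patterns are equally likely, and $\hat\gamma_G\to0$ for every $\gamma$. Do large effects still identify $\gamma$ when nothing is known about $p$?

Earlier treatments of initial conditions are of three kinds. The first supplies a model. Heckman (1981) took normal effects and approximated $p$ by a probit function, and Wooldridge (2005) specified the law of $\tau_i$ given $d_{i1}$; see Arulampalam and Stewart (2009) for a comparison. The second uses special structure. Chamberlain (1985) eliminated the effects from four observations when the errors are logistic. Honoré and Kyriazidou (2000) added covariates by matching them across periods, and obtained identification up to scale for other errors by means of a continuous covariate. The third gives up point identification. Honoré and Tamer (2006) left the joint law of the effect and the initial state free, and computed bounds for probit models. Chesher, Rosen and Zhang (2026) is a recent development of the bounds approach.

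We leave $p$ completely unrestricted and assume that the effects are either normal or large. We construct one estimator from four periods that is valid in both cases, and we prove that three periods do not suffice. To our knowledge, point identification with unrestricted $p$ was not previously known even for normal effects. The flat density approximation is due to Gao, Bergsma and Yao. The search for statistics free of a nuisance function follows the idea of functional differencing (Bonhomme, 2012), although here it is the initial state, rather than the effect, that is removed. Path probabilities are treated as moments of transition probabilities, as in Browning and Carro (2014). The main work is to prove that the resulting equations have exactly one solution.

Section 2 gives the estimators and their properties, Section 3 deals with three periods, and Section 4 compares the new method with (2) analytically. Proofs are in the Appendix.

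## 2 Estimation methods

Let $T=4$, and let $\boldsymbol\beta=0$ until Section 2.3. Given $\tau_i=\tau$, the outcomes form a Markov chain that moves from 0 to 1 and from 1 to 0 with respective probabilities

$$a=\Phi(\tau),\qquad b=\Phi(-\tau-\gamma).$$

Define $S_i=(S_{i0},S_{i1},S_{i2})'$ by Table 1 if individual $i$ changes state at least twice, and put $S_i=0$ otherwise.

**Table 1.** Runs patterns and their scores.

| Pattern | Probability of each, given $\tau_i,d_{i1}$ | $S_{i0}$ | $S_{i1}$ | $S_{i2}$ |
|---|---|---|---|---|
| 0101 | $a^2b$ | 1 | 1 | 1 |
| 0100, 0010 | $ab(1-a)$ | 1/2 | 0 | 1/2 |
| 0110 | $ab(1-b)$ | 0 | 0 | −1 |
| 1010 | $ab^2$ | 1 | 1 | 1 |
| 1011, 1101 | $ab(1-b)$ | 1/2 | 1/2 | 0 |
| 1001 | $ab(1-a)$ | 0 | −1 | 0 |

Summing separately over the two halves of the table gives the following identity.

**Proposition 1.** For both values of $d_{i1}$,
$$E(S_i\mid\tau_i,d_{i1})=(ab,\ a^2b,\ ab^2)'.$$

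Hence $M=(M_0,M_1,M_2)'=ES_i$ does not depend on $p$. We write $\bar S=(\bar S_0,\bar S_1,\bar S_2)'$ for the sample mean of the $S_i$.

### 2.1 Estimation of $\gamma$ with normal effects

> **C1** $\tau_i\sim N(\mu,\sigma^2)$, where $\mu$ and $\sigma>0$ are unknown.

Under C1, $M$ is a known function of $\theta=(\mu,\sigma,\gamma)'$.

**Theorem 1.** The map $\theta\mapsto M(\theta)$ is a diffeomorphism from $\mathbb R\times(0,\infty)\times\mathbb R$ onto
$$\mathcal M=\{M:\ 0<M_1<M_0,\ \ 0<M_2<M_0,\ \ M_0^3<M_1M_2\}.$$
In particular, four periods identify $\theta$ for every initial condition.

Whenever $\bar S\in\mathcal M$, we may therefore define $\hat\theta=(\hat\mu,\hat\sigma,\hat\gamma)'$ as the unique solution of

$$M(\hat\theta)=\bar S. \tag{3}$$

Here and below, an estimator is given an arbitrary value when its equation has no solution.

**Theorem 2.** Under C1 the following hold.

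(i) For every $p$, $\sqrt n(\hat\theta-\theta)\to N\big(0,J^{-1}\mathrm{Var}(S_i)(J^{-1})'\big)$ in distribution, where $J=\partial M/\partial\theta'$.

(ii) If $\gamma\ne0$ and $0<p<1$ on a set of positive measure, then $\hat\theta$ attains the semiparametric efficiency bound of the model with unrestricted $p$.

**Remark 1.** The theorem covers exogenous starts, stationary starts, Heckman's probit approximation, and starting dates that depend on $\tau_i$. It does not contain Wooldridge's specification, in which the marginal law of $\tau_i$ is a normal mixture.

### 2.2 Estimation of $\gamma$ with large effects

We now replace normality by a condition of the type used by Gao, Bergsma and Yao.

> **C2** $\tau_i$ has density $\sigma^{-1}h\{(\tau-\mu)/\sigma\}$, where $\mu$ is fixed and $h$ is an unknown bounded density, continuous and positive at 0. Moreover $\sigma=\sigma_n\to\infty$ and $\sigma/n\to0$.

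Put

$$G_0(\gamma)=\int ab\,d\tau=\frac{G(\gamma)}{\sqrt\pi},\qquad G_1(\gamma)=\int a^2b\,d\tau=\int ab^2\,d\tau,\qquad \Lambda=\frac{G_1}{G_0}.$$

Lemma 1 in the Appendix shows that $\Lambda'<0$. Let $N_1$ count the patterns 0101 and 1010, let $N_2$ count 0100, 0010, 1011 and 1101, and let $N_3$ count 0110 and 1001. A simple analogue of (2) is

$$\tilde\gamma=\Lambda^{-1}(\hat\Lambda),\qquad \hat\Lambda=\frac{\bar S_1+\bar S_2}{2\bar S_0}=\frac{4N_1+N_2-2N_3}{4N_1+2N_2}, \tag{4}$$

with standard error

$$s_n=\frac{\{N_1(1-\hat\Lambda)^2+N_2(1/4-\hat\Lambda/2)^2+N_3/4\}^{1/2}}{|\Lambda'(\tilde\gamma)|\,(N_1+N_2/2)}.$$

**Theorem 3.** Assume C2, and let $p$ vary arbitrarily with $n$.

(i) Both $\tilde\gamma$ and the estimator $\hat\gamma$ of (3) are consistent.

(ii) If $h$ has a bounded second derivative, both have error $O_p(\sqrt{\sigma/n}+\sigma^{-2})$.

(iii) If in addition $n/\sigma^5\to0$, both $(\tilde\gamma-\gamma)/s_n$ and $(\hat\gamma-\gamma)/s_n$ converge in distribution to $N(0,1)$.

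**Remark 2.** The user of $\hat\gamma$ need not decide between C1 and C2. Gao, Bergsma and Yao proved asymptotic normality of (2), at rate $n^{-1/4}$, for $p=\Phi$ and $\sigma$ proportional to $\sqrt n$. With two more periods, Theorem 3 gives the same rate in that case, and it gives asymptotic normality for every $p$ throughout the range $n^{1/5}\ll\sigma\ll n$.

### 2.3 Simultaneous estimation of $\gamma$ and $\boldsymbol\beta$

If the covariates equal $\mathbf x$ in periods 2, 3 and 4, Theorem 1 applies conditionally on them, with $\mu+\mathbf x'\boldsymbol\beta$ in place of $\mu$. For covariates that vary continuously over time we use exchangeability, which Altonji and Matzkin (2005) exploited in a different way for static panels.

> **C3** $X_i=(\mathbf x_{i2},\mathbf x_{i3},\mathbf x_{i4})$ is bounded and independent of $\tau_i$, and its support has nonempty interior in $\mathbb R^{3k}$. Its three components are exchangeable given $(\tau_i,d_{i1})$.

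For example, $\mathbf x_{it}$ may be a permanent component plus independent, identically distributed noise, and $d_{i1}$ may depend in any way on $\tau_i$, the permanent component and the past. Time trends and time dummies are excluded.

Let $a_t=\Phi(\tau+\mathbf x_t'\boldsymbol\beta)$ and $b_t=\Phi(-\tau-\gamma-\mathbf x_t'\boldsymbol\beta)$. Let $F(\tau,X)$ be the average of
$$(a_2b_3,\ a_2a_3b_4,\ a_2b_3b_4)'$$
over the six permutations of the periods. With $\vartheta=(\mu,\sigma,\gamma,\boldsymbol\beta')'$, put

$$M(\vartheta;X)=\int F(\mu+\sigma z,X)\phi(z)\,dz,\qquad H(\gamma,\boldsymbol\beta;X)=\int F(\tau,X)\,d\tau .$$

**Theorem 4.** Assume C3. Let each optimisation below be over a compact subset of the parameter space with the true value in its interior.

(i) Under C1, a minimiser of $\sum_i\|S_i-M(\vartheta;X_i)\|^2$ is root-$n$ consistent and asymptotically normal for $\vartheta$.

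(ii) Under C2, a maximiser of
$$\sum_iS_i'H(\gamma,\boldsymbol\beta;X_i)\Big/\Big\{\sum_i\|H(\gamma,\boldsymbol\beta;X_i)\|^2\Big\}^{1/2}$$
is consistent for $(\gamma,\boldsymbol\beta)$.

## 3 Panels with three periods

Let $\boldsymbol\beta=0$ again. Call $\gamma^*$ *indistinguishable* from $\gamma$ if, together with some normal law for the effects and some initial condition, it gives the true distribution of $(d_{i1},d_{i2},d_{i3})$.

**Theorem 5.** Assume C1, $\gamma\ne0$, and $0<p<1$ on a set of positive measure.

(i) All values in some open interval around $\gamma$ are indistinguishable from $\gamma$.

(ii) Suppose also that, for some constants $p_\pm$, the function $p-p_-$ is integrable on $(-\infty,0)$ and $p-p_+$ is integrable on $(0,\infty)$. Then, for fixed $\mu$, one interval serves for all sufficiently large $\sigma$.

The conditions on $p$ hold for $p=\Phi$, for the stationary choice $p=a/(a+b)$, and for constants in $(0,1)$. Since normal effects with growing variance satisfy C2, four is the smallest possible number of periods in both Theorem 2 and Theorem 3.

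## 4 An example

Suppose that the model of Gao, Bergsma and Yao is correct, but that its first $l$ periods were not recorded. The chain is then in state 0 at time $-l$, and
$$P\{d_{it}=1\mid\tau_i\}=\frac a{a+b}\{1-(1-a-b)^{t+l}\}.$$
It follows that
$$P\{d_{i1}=0,d_{i2}=1\}-P\{d_{i1}=1,d_{i2}=0\}=E\{a(1-a-b)^{l+1}\}.$$
For $l=1$ this is positive whenever $\gamma\ne0$. Thus one missing period makes the limit of $\hat\gamma_G$ positive even when $\gamma$ is negative. The limits of $\hat\gamma$ and $\tilde\gamma$ do not depend on $l$.

To see the cost of this protection, take $l=0$ and $\gamma=0$, with large effects. Then $G_0'=-1/2$, $G_1'=-1/3$ and $G_0\Lambda'=-1/12$. In units of $\sigma/\{nh(0)\}$, the asymptotic variance of $\tilde\gamma$ is $144\int\Phi^2(1-\Phi)^2\approx14.3$, and that of $\hat\gamma_G$ is $8/\sqrt\pi\approx4.5$. The standard error is larger by a factor of about 1.8.

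## Appendix

**Notation.** Put $u=\tau+\gamma/2$, $x=u-\gamma/2$ and $y=-u-\gamma/2$. Then $a=\Phi(x)$, $b=\Phi(y)$ and $x+y=-\gamma$. Let
$$g_0=ab,\qquad g_1=a^2b,\qquad g_2=ab^2.$$
As functions of $u$, $g_0$ is even and $g_2(u)=g_1(-u)$.

Let $\lambda=\phi/\Phi$, $\eta(t)=t+\lambda(t)$ and $\rho=-\lambda'=\lambda\eta$. The $N(t,1)$ law truncated to $(0,\infty)$ has mean $\eta(t)$ and variance $\eta'(t)=1-\rho(t)$. Hence $\eta>0$ and $0<\rho<1$. We use three known facts.

* **F1.** $\rho$ is decreasing (Sampford, 1953). In particular $\rho(t)\ge2/\pi$ for $t\le0$.
* **F2.** A positive variable with increasing hazard rate has coefficient of variation at most 1 (Barlow and Proschan, 1965). In particular $\eta'\le\eta^2$.
* **F3.** A density $e^{-V}$ with $V''>\kappa>0$ has variance less than $1/\kappa$ (Brascamp and Lieb, 1976).

Write $r=\lambda(x)$ and $s=\lambda(y)$. Differentiation in $u$ gives
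$$a'=ar,\qquad b'=-bs,\qquad r'=-r(r+x)<0,\qquad s'=s(s+y)\in(0,1).$$

For $\xi\in\mathbb R$ and $\kappa\ge0$ let $I_j=\int g_j\,e^{\xi u-\kappa u^2/2}du$, and let $E_j$ denote expectation under the density proportional to this integrand. Define
$$\bar a=I_1/I_0=E_0a,\qquad \bar b=I_2/I_0=E_0b,\qquad m_j=E_ju,$$
$$e_j=E_j(\log g_j)'=\kappa m_j-\xi,\qquad (q_0,q_1,q_2)=(E_0s,\ E_1s,\ 2E_2s).$$
The second expression for $e_j$ follows by integration by parts.

Under C1, $u$ has the $N(m,\sigma^2)$ density $f$, where $m=\mu+\gamma/2$. We then take $\kappa=\sigma^{-2}$ and $\xi=\kappa m$, so that

$$M_j=(\kappa/2\pi)^{1/2}e^{-\xi^2/(2\kappa)}I_j,\qquad e_j=\frac{\partial_mM_j}{M_j}=\kappa(m_j-m). \tag{5}$$

We also put
$$v_j=\frac{\partial_m^2M_j}{M_j}=\kappa^2E_j(u-m)^2-\kappa .$$
In the coordinates $(m,\gamma,\sigma^2)$, the gradient of $\log M_j$ is $(e_j,\,-q_j-e_j/2,\,v_j/2)$. Thus $J$ is nonsingular exactly when the vectors $e,q,v\in\mathbb R^3$ are linearly independent. Replacing $m$ by $-m$ interchanges $M_1$ and $M_2$, so in proving independence we may assume $m\le0$.

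**Lemma 1.** (i) For $\kappa\ge0$ we have $m_2<m_0<m_1$ and $0<q_0<\min(q_1,q_2)$. Also
$$\partial_\xi\bar a>0,\qquad\partial_\xi\bar b<0,\qquad\partial_\gamma\bar a<0,\qquad\partial_\gamma\bar b<0.$$

(ii) For each $\kappa>0$, $(\xi,\gamma)\mapsto(\bar a,\bar b)$ is a diffeomorphism of $\mathbb R^2$ onto $(0,1)^2$.

**Proof.** (i) The functions $a,s$ increase and $b,r$ decrease. This gives $m_2<m_0<m_1$, $q_1>q_0$ and $E_2r>E_0r$. In particular $e_2\le e_0\le e_1$. Since $q_j=E_jr-e_j$ for $j=0,2$,
$$q_2-q_0=E_2r-E_0r+e_0-e_2>e_0-e_2\ge0.$$
The four signs now follow from $\partial_\xi\log I_j=m_j$ and $\partial_\gamma\log I_j=-q_j-e_j/2$.

(ii) By (i) the Jacobian determinant is negative. Let $(\bar a,\bar b)$ range over a compact subset of $(0,1)^2$. By F3, $u$ has variance at most $1/\kappa$ under $E_0$, so $E_0x$ and $E_0y$ are bounded by Chebyshev's inequality. Hence $\gamma$ and $m_0$ are bounded. Since $\lambda$ is Lipschitz, $\xi=\kappa m_0-E_0r+E_0s$ is bounded too. The map is therefore a proper local diffeomorphism into a simply connected set, and so it is a bijection. ∎

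The next lemma uses a sign-counting argument of the kind developed in Karlin (1968). For $\kappa>0$ put
$$W_1=e_0v_1-e_1v_0,\qquad W_2=e_2v_0-e_0v_2.$$

**Lemma 2.** If $\gamma\le0$, then $W_1>0$ and $W_2>0$ for all $m$. For every $\gamma$, $W_1>0$ when $m\le0$, and $W_2>0$ when $e_2\ge0$.

**Proof.** The derivative $g_0'=g_0(r-s)$ vanishes only at $u=0$, where $g_1'\ne0$. For $u\neq0$ let $R=g_1'/g_0'=a(2r-s)/(r-s)$. Then
$$R'=\frac{arN}{(r-s)^2},\qquad N=(r-s)^2+r^2+s^2-\gamma s.$$
If $\gamma\le0$, then $N>0$. In general, $\eta>0$ gives $\gamma=-x-y<r+s$, and hence $N>(r-s)(2r-s)$. Thus $R'>0$ wherever $R>0$. On each of the half-lines $u<0$ and $u>0$, it follows that $R$ takes each positive value at most once, and each real value at most once if $\gamma\le0$. The same holds for $g_2'/g_0'=R(-u)$.

Let $j\in\{1,2\}$, and suppose that $\gamma\le0$ or $e_0e_j>0$. As $e_j\ne e_0$, the function
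$$\psi=e_0g_j'/M_j-e_jg_0'/M_0$$
has at most two zeros. Moreover
$$\int\psi\,du=0,\qquad\int\psi f\,du=0,\qquad\kappa\int(u-m)\psi f\,du=\pm W_j.$$
If $W_j=0$, then $\psi f$ is orthogonal to $1$, $u$ and $1/f$. But $1/f$ is strictly convex, so some linear combination of these three functions has the sign of $\psi$ wherever $\psi\ne0$. This contradiction shows that $W_j\ne0$.

It remains to find the signs. By F3, $\partial_m^2\log M_j=v_j-e_j^2<0$. Also $M_j\to0$ as $m\to\pm\infty$. Hence $e_j$ decreases in $m$ and has a single zero, at which $v_j<0$. For $e_0$ this zero is $m=0$, and there $W_1=-e_1v_0>0$. At the zero of $e_2$ we have $W_2=-e_0v_2>0$. Since $e_2<e_0<e_1$, the assertions follow by continuity in $m$. ∎

**Lemma 3.** If $\kappa>0$ and $\gamma\le0$, then $e,q,v$ are linearly independent.

**Proof.** Take $m\le0$, and suppose that $\ell\ne0$ is orthogonal to $e,q,v$. The last two entries of the vector product $e\times v$ are $W_2$ and $W_1$. By Lemma 2 we may therefore take $\ell_1,\ell_2>0$. Put
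$$c_j=\ell_j/M_j,\qquad Q=c_0ab+c_1a^2b+c_2ab^2,\qquad A=\phi(x),\qquad B=\phi(y).$$
Let $E$ denote expectation under $f$, and let subscripts on $Q$ denote partial derivatives. Orthogonality to $e+q$, $q$ and $v$ means that

$$E(AQ_a)=E(BQ_b)=E(d^2Q/du^2)=0. \tag{6}$$

We first reduce (6) in the manner of Plackett (1954). We have
$$d^2Q/du^2=A^2Q_{aa}-2ABQ_{ab}+B^2Q_{bb}-xAQ_a-yBQ_b.$$
Gaussian integration by parts and (6) give
$$E(xAQ_a+yBQ_b)=E\{(u-m)\,dQ/du\}=\sigma^2E(d^2Q/du^2)=0.$$
Consequently

$$c_1E(A^2b)+c_2E(aB^2)=E\{AB(c_0+2c_1a+2c_2b)\}. \tag{7}$$

Let $E_*$ and $\tilde E$ refer to the densities proportional to $ABf$ and $aBf$. The first is $N(m_*,\omega)$, where $\omega=1/(\kappa+2)<1/2$ and $m_*=\kappa\omega m\le0$. The equation $E(BQ_b)=0$ reads $c_0+c_1\tilde Ea+2c_2\tilde Eb=0$. Dividing (7) by $E(AB)$ and eliminating $c_0$, we obtain

$$c_1\{E_*(bA/B)-2E_*a+\tilde Ea\}+c_2\{E_*(aB/A)-2(E_*b-\tilde Eb)\}=0. \tag{8}$$

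We show that both braces are positive, which is a contradiction.

For the first, $A/B=e^{\gamma u}$. Since $\gamma\le0$ and $m_*\le0$,
$$E_*(bA/B)=e^{\gamma m_*+\gamma^2\omega/2}\,\Phi\Big(\frac{-m_*-\gamma\omega-\gamma/2}{\sqrt{1+\omega}}\Big)\ge\Phi\Big(\frac{m_*-\gamma/2}{\sqrt{1+\omega}}\Big)=E_*a.$$
Also $\tilde Ea>E_*a$, because $a$ and $a/A=1/r$ both increase.

For the second, use $a/A=\int_0^\infty e^{xt-t^2/2}dt$. The product of $a/A$ and the $N(m_*,\omega)$ density is thus a mixture of the $N(m_*+\omega t,\omega)$ densities, $t>0$, with weight
$$\zeta(t)=\exp\{(m_*-\gamma/2)t-(1-\omega)t^2/2\}.$$
Let $\psi(t)$ be the mean of $b$ under $N(m_*+\omega t,\omega)$. The mean of $B$ under this law is $-\psi'(t)/\omega>0$. Since $\zeta(t+t')\le\zeta(t)\zeta(t')$ for $t,t'\ge0$, we have $\int_t^\infty\zeta\le\zeta(t)\int_0^\infty\zeta$. Therefore
$$E_*b-\tilde Eb=\int_0^\infty\{-\psi'(t)\}\frac{\int_t^\infty\zeta}{\int_0^\infty\zeta}\,dt\le\int_0^\infty\{-\psi'(t)\}\zeta(t)\,dt=\omega E_*(aB/A).$$
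As $\omega<1/2$, the second brace in (8) is positive. ∎

**Lemma 4.** If $\kappa>0$ and $\gamma>0$, then $e,q,v$ are linearly independent.

**Proof.** Take $m\le0$, so that $e_0\ge0$. The vectors $e$ and $q$ are independent, because $e_2<e_0<e_1$ while $q_0<\min(q_1,q_2)$. Suppose then that $v=\delta q+ce$.

*Step 1: $\delta>0$.* Choose $t\in(0,1)$ with $tm_1+(1-t)m_2=m_0$, and put $L(z)=tz_1+(1-t)z_2-z_0$. Then $L(e)=0$ and $L(q)>0$. Also
$$L(v)=\kappa^2E_0\{(u-m)^2\psi\},\qquad\psi=ta/\bar a+(1-t)b/\bar b-1,$$
and $E_0\psi=E_0(u\psi)=0$. The derivative
$$\psi'=\phi(y)\{te^{\gamma u}/\bar a-(1-t)/\bar b\}$$
is first negative and then positive. Together with the two orthogonality relations, this forces $\psi$ to have exactly two zeros $u_1,u_2$ and the signs $+,-,+$. Hence $L(v)=\kappa^2E_0\{(u-u_1)(u-u_2)\psi\}>0$, and $\delta>0$.

*Step 2: $e_2<0$.* Otherwise $W_2=\delta(e_2q_0-e_0q_2)<0$, because $0\le e_2<e_0$ and $0<q_0<q_2$. This contradicts Lemma 2. By (5), we now have $m_2<m\le m_0$.

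*Step 3: $m_0-m\le q_0$.* Let $V=-\log(fg_2)$, so that $V'=\kappa(u-m)-r+2s$. Put
$$\chi=V'-(1+\kappa)(u-m_2)=2s-\eta(x)-C,$$
where $C=\gamma/2-m_2+\kappa(m-m_2)>0$. Then $E_2\chi=0$ and $\chi'=2\rho(y)-\eta'(x)$.

Consider a zero of $\chi$. If $y\le0$ there, F1 gives $\chi'\ge4/\pi-1>0$. If $y>0$, then $x<y$, and $2s>\eta(x)$ together with F2 gives
$$2\rho(y)=2s\,\eta(y)>\eta(x)^2\ge\eta'(x).$$
So $\chi'>0$ at every zero, and $\chi$ changes sign exactly once, from negative to positive. The density of $E_0$ relative to $E_2$ is $\bar b/b$, which increases. Hence $E_0\chi\ge0$. Since $E_0V'=q_0$, we obtain
$$q_0\ge(1+\kappa)(m_0-m_2)\ge m_0-m.$$

*Step 4.* The function $u-s$ is strictly increasing, so $q_1-q_0<m_1-m_0$. By Step 3,
$$W_1=\delta(e_0q_1-e_1q_0)=\delta\kappa\{(m_0-m)(q_1-q_0)-(m_1-m_0)q_0\}<0.$$
This contradicts Lemma 2. ∎

**Proof of Theorem 1.** By Lemmas 3 and 4, $J$ is everywhere nonsingular. Fix $(\bar a,\bar b)\in(0,1)^2$. By Lemma 1(ii), the parameters with $M_1/M_0=\bar a$ and $M_2/M_0=\bar b$ form one smooth curve indexed by $\kappa\in(0,\infty)$. Along this curve $dM_0/d\kappa\ne0$, since otherwise $J$ would be singular.

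As $\kappa\to0$,
$$M_0(1-\bar a)=E\{a(1-a)b\}\le(\kappa/2\pi)^{1/2}\int\Phi(1-\Phi)\to0.$$
As $\kappa\to\infty$, F3 gives $E_0x\to\Phi^{-1}(\bar a)$ and $E_0y\to\Phi^{-1}(\bar b)$, and then $m_0-m=(E_0r-E_0s)/\kappa\to0$. Hence $M_0\to\bar a\bar b$.

Thus $M_0$ increases strictly in $\kappa$ and takes each value in $(0,\bar a\bar b)$ exactly once. The inequality $M_0<\bar a\bar b$ is the same as $M_0^3<M_1M_2$. So the map is a bijection onto $\mathcal M$, and it is a local diffeomorphism. ∎

The next lemma describes what can be achieved by changing $p$. A related perturbation argument, for predetermined covariates, appears in Bonhomme, Dano and Graham (2023). Let $L_j(\tau)\in\mathbb R^{2^T}$ be the vector of pattern probabilities given $\tau_i=\tau$ and $d_{i1}=j$, and put $K=L_1-L_0$. Let $D_T$ be the space of vectors $z\in\mathbb R^{2^T}$ whose entries sum to zero and satisfy

* $z_{010}+z_{101}=0$, if $T=3$;
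* $z_{0100}=z_{0010}$, $z_{1011}=z_{1101}$ and $\sum_dS(d)z_d=0$, if $T=4$, where $S(d)$ is the score of pattern $d$.

These constraints are independent, so $\dim D_3=6$ and $\dim D_4=10$.

**Lemma 5.** Let $T\in\{3,4\}$ and $\gamma\ne0$, and let $\mathcal E$ be a bounded set of positive measure. Every $z\in D_T$ can be written as $\int_{\mathcal E}K\psi_z\,d\tau$, where $\psi_z$ is linear in $z$ and $\sup|\psi_z|\le C\|z\|$. The constant $C$ is locally uniform in $\gamma\neq0$.

**Proof.** As $\tau\to-\infty$,
$$\log\{\Phi(\tau)^j\Phi(\tau+\gamma)^l\}=-(j+l)\tau^2/2-l\gamma\tau+O(\log|\tau|).$$
These products therefore have distinct orders of magnitude and are linearly independent. Since $b=1-\Phi(\tau+\gamma)$, the monomials $a^jb^l$ are linearly independent too. By analyticity they remain so on $\mathcal E$.

The coordinates of $L_0$ span a space containing $(1-a)^j$ for $j<T$, and those of $L_1$ span a space containing $(1-b)^j$ for $j<T$. Both spaces contain $ab$, and for $T=4$ they contain $a^2b$ and $ab^2$. So the coordinates of $K$ span exactly the polynomials in $(a,b)$ of degree less than $T$. Hence $\Omega=\int_{\mathcal E}KK'd\tau$ has rank 6 if $T=3$ and rank 10 if $T=4$.

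Since $K(\tau)\in D_T$, the range of $\Omega$ is $D_T$. Take $\psi_z=K'\Omega^{-1}z$, where the inverse is taken on $D_T$ and is smooth in $\gamma\neq0$. ∎

In the proofs of Theorems 2 and 5, choose $\mathcal E$ and $\varepsilon>0$ so that $\varepsilon\le p\le1-\varepsilon$ on $\mathcal E$. Let $f_\theta$ be the normal density of $\tau_i$, and let $P(\theta)=\int(L_0+pK)f_\theta\,d\tau$ be the vector of pattern probabilities. Adding $\psi_z/f_\theta$ to $p$ on $\mathcal E$ changes $P(\theta)$ to $P(\theta)+z$. The new function is a valid initial condition if

$$C\|z\|\le\varepsilon\inf_{\mathcal E}f_\theta. \tag{9}$$

**Proof of Theorem 2.** Part (i) follows from Theorem 1, the central limit theorem and the delta method.

For (ii), all pattern distributions lie in the 13-dimensional multinomial family $\mathcal A$ defined by $P_{0100}=P_{0010}$ and $P_{1011}=P_{1101}$. At the true parameter every cell has positive probability. Consider the submodel $(\theta,z)\mapsto P(\theta)+z$, with $z\in D_4$ small. Its derivative has rank $3+10$, because $J$ is nonsingular and $z$ does not affect $ES_i$. It therefore parametrises a neighbourhood of the true distribution in $\mathcal A$.

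The scores in Table 1 agree on the tied cells, so $\bar S$ is the maximum likelihood estimator of $ES_i$ in $\mathcal A$. Hence $\hat\theta$ attains the information bound of this submodel. Being a smooth function of sample means, it is regular in the full model, and so it is efficient. ∎

**Proof of Theorem 3.** Each pattern in Table 1 has conditional probability at most $ab$, so $P(S_i\ne0)=O(1/\sigma)$ uniformly in $p$. Dominated convergence and Chebyshev's inequality give
$$\sigma\bar S=\sigma M+O_p(\sqrt{\sigma/n}),\qquad\sigma M\to h(0)(G_0,G_1,G_1)'.$$
Thus $\hat a=\bar S_1/\bar S_0$ and $\hat b=\bar S_2/\bar S_0$ converge in probability to $\Lambda(\gamma)\in(0,1)$. It follows that $\tilde\gamma$ is consistent, and that $\bar S\in\mathcal M$ with probability tending to one.

We next compare the two estimators. The integrals $I_j$ are smooth for $\kappa>-1$. By Lemma 1(i) at $\xi=\kappa=0$ and the implicit function theorem, the equations for $(\bar a,\bar b)$ have smooth solutions
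$$\xi=\Xi(\bar a,\bar b,\kappa),\qquad\gamma=\Gamma(\bar a,\bar b,\kappa)$$
near $(\Lambda,\Lambda,0)$. Interchanging $\bar a$ and $\bar b$ changes the sign of $\Xi$ and leaves $\Gamma$ unchanged. Hence
$$\Xi=O(|\bar a-\bar b|),\qquad\Gamma=\Lambda^{-1}\{(\bar a+\bar b)/2\}+O\{(\bar a-\bar b)^2+|\kappa|\}.$$

Put $\kappa_1=C_1\{(\hat a-\hat b)^2+\bar S_0^2\}$, where $C_1$ is a large constant. With probability tending to one, $\Xi(\hat a,\hat b,\kappa_1)^2\le\kappa_1$. By (5), the corresponding value of $M_0$ is then at least a fixed multiple of $\sqrt{\kappa_1}$, and so exceeds $\bar S_0$. Since $M_0$ increases with $\kappa$ along the curve used in the proof of Theorem 1, we have $\hat\sigma^{-2}<\kappa_1$. Therefore

$$\hat\gamma-\tilde\gamma=O_p\{(\hat a-\hat b)^2+\bar S_0^2\}. \tag{10}$$

This proves (i).

For (ii), let $Z_i=(S_{i1}+S_{i2})/2-\Lambda(\gamma)S_{i0}$, so that $\hat\Lambda-\Lambda=\bar Z/\bar S_0$. The density of $u$ is
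$$\sigma^{-1}h(0)+\sigma^{-2}h'(0)(u-m)+O\{\sigma^{-3}(u-m)^2\}.$$
The function $(g_1+g_2)/2-\Lambda g_0$ is even and has integral zero, so $EZ_i=O(\sigma^{-3})$. Together with $EZ_i^2=O(1/\sigma)$, this gives the rate for $\tilde\gamma$. The same expansion gives $M_1-M_2=O(\sigma^{-2})$. Hence (10) is $O_p(\sigma/n+\sigma^{-2})$, which gives the rate for $\hat\gamma$.

For (iii), the patterns 0101 and 1010 show that
$$EZ_i^2\ge(1-\Lambda)^2E\{ab\min(a,b)\}.$$
So $EZ_i^2$ has exact order $1/\sigma$, uniformly in $p$. The $Z_i$ are bounded, $nEZ_i^2\to\infty$, and
$$nEZ_i/(nEZ_i^2)^{1/2}=O(\sqrt{n/\sigma^5})\to0.$$
Lindeberg's theorem gives $\sum_iZ_i/(nEZ_i^2)^{1/2}\to N(0,1)$, and Chebyshev's inequality gives $\sum_iZ_i^2/(nEZ_i^2)\to1$ in probability. Replacing $\Lambda$ by $\hat\Lambda$ changes $\sum_iZ_i^2$ by $o_p(n/\sigma)$ and produces the squared numerator of $s_n$. The delta method proves the assertion for $\tilde\gamma$. Finally (10) is $o_p(\sqrt{\sigma/n})$, so the assertion holds for $\hat\gamma$ too. ∎

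**Proof of Theorem 4.** Given $\tau_i$, $d_{i1}$ and the unordered triple of covariates, the six orderings are equally likely. Each pattern probability is a product with one factor for each period. Averaging these products over the orderings and summing as in Table 1 gives the conditional mean $F(\tau_i,X_i)$ for $S_i$, for either value of $d_{i1}$.

The functions $M(\vartheta;X)$ and $H(\gamma,\boldsymbol\beta;X)$, and their parameter derivatives, are symmetric and real analytic in $X$. Indeed their integrands have Gaussian decay locally uniformly for complex $X$. By C3, a linear identity between such functions that holds almost surely holds for all $X$.

(i) At $\vartheta^*$, the expected criterion per individual exceeds its value at the truth by $E\|M(\vartheta^*;X_i)-M(\vartheta;X_i)\|^2$. If this vanishes, take $X=(\mathbf x,\mathbf x,\mathbf x)$. Theorem 1 gives
$$(\mu^*+\mathbf x'\boldsymbol\beta^*,\sigma^*,\gamma^*)=(\mu+\mathbf x'\boldsymbol\beta,\sigma,\gamma)\quad\text{for all }\mathbf x,$$
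so $\vartheta^*=\vartheta$. The same choice of $X$ and the nonsingularity of $J$ show that no nonzero directional derivative of $M(\vartheta;X_i)$ vanishes almost surely. The limiting Hessian is therefore positive definite. The data are bounded and the criterion is smooth, so the usual consistency and normality theorems for extremum estimators apply (Newey and McFadden, 1994, Theorems 2.1 and 3.1).

(ii) Write $H_i$ and $H_i^*$ for the values at the true and at a trial parameter. The sum $(\sigma/n)\sum_iS_i'H_i^*$ has mean tending to $h(0)E(H_i'H_i^*)$ and variance $O(\sigma/n)$. Its Lipschitz constant in the parameter is at most a multiple of $(\sigma/n)\sum_i\|S_i\|=O_p(1)$. Hence the criterion, multiplied by $\sigma/\sqrt n$, converges uniformly in probability to
$$h(0)E(H_i'H_i^*)/(E\|H_i^*\|^2)^{1/2}.$$
By the Cauchy–Schwarz inequality, this limit is maximal exactly when $H^*=cH$ for some $c>0$.

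Taking $X=0$ gives $\Lambda(\gamma^*)=\Lambda(\gamma)$, so $\gamma^*=\gamma$ and $c=1$. Next take $X=(0,0,\mathbf x)$ and put $t=\mathbf x'\boldsymbol\beta$. The first entry of $H$ is
$$\{G_0(\gamma)+G_0(\gamma+t)+G_0(\gamma-t)\}/3.$$
It increases strictly with $|t|$, because $G_0$ is strictly convex. Thus $|\mathbf x'\boldsymbol\beta^*|=|\mathbf x'\boldsymbol\beta|$ for all $\mathbf x$, and $\boldsymbol\beta^*=\pm\boldsymbol\beta$. The second entry is
$$\Big\{G_1(\gamma+t)+2\int ab\,\Phi(\tau+t)\,d\tau\Big\}\Big/3.$$
It is bounded as $t\to\infty$ and unbounded as $t\to-\infty$, so it is not even in $t$. Hence $\boldsymbol\beta^*=\boldsymbol\beta$. The maximiser of the limit is unique, and consistency follows. ∎

**Proof of Theorem 5.** For $T=3$ we have $P_{010}+P_{101}=M_0$. If $M_0(\theta^*)=M_0(\theta)$, then $z=P(\theta)-P(\theta^*)$ lies in $D_3$. It therefore suffices to find such a $\theta^*$, with third entry $\gamma^*$, for which (9) holds at $\theta^*$.

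(i) Since $v_0-e_0^2<0$, the gradient of $M_0$ in $(\mu,\sigma)$ is nonzero. The implicit function theorem gives $\theta^*$ with $M_0(\theta^*)=M_0(\theta)$ and $\theta^*\to\theta$ as $\gamma^*\to\gamma$. Then $z\to0$, and (9) holds for $\gamma^*$ near $\gamma$.

(ii) Take $\theta^*=(\mu,\sigma/c,\gamma^*)$. As $\sigma\to\infty$, $\sigma M_0(\theta^*)\to c\,\phi(0)G_0(\gamma^*)$, locally uniformly in $(c,\gamma^*)$. By the intermediate value theorem we can arrange $M_0(\theta^*)=M_0(\theta)$ with $c\to1$ as $(\sigma,\gamma^*)\to(\infty,\gamma)$.

The assumption on $p$ allows us to write
$$L_0+pK=F_-I(\tau<\mu)+F_+I(\tau\ge\mu)+R_\gamma(\tau),$$
where the constant vectors $F_\pm$ do not depend on $\gamma$, and $\gamma\mapsto R_\gamma$ is continuous in $L^1$. The first two terms contribute $(F_-+F_+)/2$ to both $P(\theta)$ and $P(\theta^*)$. Hence, as $(\sigma,\gamma^*)\to(\infty,\gamma)$,
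$$\sigma z=\int R_\gamma\,\phi\Big(\frac{\tau-\mu}\sigma\Big)d\tau-c\int R_{\gamma^*}\,\phi\Big(\frac{c(\tau-\mu)}\sigma\Big)d\tau\to0,$$
while $\sigma\inf_{\mathcal E}f_{\theta^*}\to\phi(0)$. So (9) holds for all large $\sigma$ and all $\gamma^*$ in a fixed interval around $\gamma$. ∎

## References

Altonji, J. G. and Matzkin, R. L. (2005). Cross section and panel data estimators for nonseparable models with endogenous regressors. *Econometrica*, 73, 1053–1102.

Arulampalam, W. and Stewart, M. B. (2009). Simplified implementation of the Heckman estimator of the dynamic probit model and a comparison with alternative estimators. *Oxford Bulletin of Economics and Statistics*, 71, 659–681.

Barlow, R. E. and Proschan, F. (1965). *Mathematical Theory of Reliability*. New York: Wiley.

Bonhomme, S. (2012). Functional differencing. *Econometrica*, 80, 1337–1385.

Bonhomme, S., Dano, K. and Graham, B. S. (2023). Identification in a binary choice panel data model with a predetermined covariate. arXiv:2301.05733.

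Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis*, 22, 366–389.

Browning, M. and Carro, J. M. (2014). Dynamic binary outcome models with maximal heterogeneity. *Journal of Econometrics*, 178, 805–823.

Chamberlain, G. (1985). Heterogeneity, omitted variable bias, and duration dependence. In *Longitudinal Analysis of Labor Market Data*, ed. J. Heckman and B. Singer. Cambridge University Press.

Chesher, A., Rosen, A. M. and Zhang, Y. (2026). The projection solution to the incidental parameter problem. arXiv:2607.10043.

Gao, W., Bergsma, W. and Yao, Q. (2014). Estimation for dynamic and static panel probit models with large individual effects. arXiv:1409.7776.

Heckman, J. J. (1981). The incidental parameters problem and the problem of initial conditions in estimating a discrete time-discrete data stochastic process. In *Structural Analysis of Discrete Data with Econometric Applications*, ed. C. F. Manski and D. McFadden, 179–195. MIT Press.

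Honoré, B. E. and Kyriazidou, E. (2000). Panel data discrete choice models with lagged dependent variables. *Econometrica*, 68, 839–874.

Honoré, B. E. and Tamer, E. (2006). Bounds on parameters in panel dynamic discrete choice models. *Econometrica*, 74, 611–629.

Karlin, S. (1968). *Total Positivity*. Stanford University Press.

Newey, W. K. and McFadden, D. (1994). Large sample estimation and hypothesis testing. In *Handbook of Econometrics*, Vol. 4, 2111–2245. Amsterdam: North-Holland.

Plackett, R. L. (1954). A reduction formula for normal multivariate integrals. *Biometrika*, 41, 351–360.

Sampford, M. R. (1953). Some inequalities on Mill's ratio and related functions. *Annals of Mathematical Statistics*, 24, 130–132.

Wooldridge, J. M. (2005). Simple solutions to the initial conditions problem in dynamic, nonlinear panel data models with unobserved heterogeneity. *Journal of Applied Econometrics*, 20, 39–54.
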